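# How Steep Can the Loss Landscape Be Made? Counting the Fictitious Minima of Gradient Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient penalty makes a loss steeper, but it can also create local minima that the loss does not have. We ask how strong the penalty can be before these fictitious minima outnumber the genuine ones. We answer this for isotropic Gaussian losses in high dimension and for all smooth increasing radial penalties that meet a mild growth condition. For the squared-exponential kernel, fictitious minima are exponentially rare whatever the penalty. For every other smooth kernel there is a critical profile, and fictitious minima dominate exponentially if and only if the slope of the penalty exceeds this profile at some gradient norm. Near zero, the envelope of the safe penalties grows like $\|\nabla f\|^{3/2}$. For the quadratic penalty of Constrained Gradient Descent (CGD), we give the threshold and the growth rate by elementary one-variable formulas. We also show that the descent check in CGD does not prevent convergence to the minima created away from the stationary points of the loss.

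**Keywords:** Gradient Regularization · Random Landscapes · Kac–Rice Formula.

## 1 Introduction

Penalizing the gradient of a loss $f$ is a common way to steer an optimizer towards flat regions [2,3]. Saxena, Bodas and Yardi [1] view the penalty as a change of landscape. Their method, CGD, descends on $g=f+\lambda\|\nabla f\|^2$, which is steeper than $f$ and keeps all its minima. They show that $g$ has a new stationary point wherever $\nabla f$ is an eigenvector of the Hessian with eigenvalue $-1/(2\lambda)$. They expect such points to be present on rugged losses, and they leave other penalty functions for future work.

For an example, take $f(x)=2x+\sin x$, which has no stationary point. Here $g'(x)=(2+\cos x)(1-2\lambda\sin x)$, so $g$ has a local minimum in every period once $\lambda>1/2$. In high dimension the outcome is less clear. A new stationary point must be stable in all directions to be a minimum, and a rugged loss already has many minima of its own. We therefore ask: *for which penalties are most minima of the modified landscape still minima of the loss?*

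We study this on isotropic Gaussian fields, a standard model of rugged losses. Their own stationary points are well understood through the Kac–Rice and random matrix approach of Fyodorov [4], Bray and Dean [5], and Auffinger, Ben Arous and Černý [6]; see [7] for recent results. We follow this approach, together with the concentration method for determinants of Ben Arous, Bourgade and McKenna [8]. Some non-Gaussian landscapes have also been treated, including empirical risks [9] and, by physics methods, sums of squared random functions [10]. Minima of the gradient norm that are not stationary points have been observed numerically in glasses [11] and neural networks [12]. These works do not cover the penalized landscape, whose Hessian is quadratic in that of $f$ and involves third derivatives. We know of no earlier count of its minima.

Our results are the following.

- We determine exactly which radial penalties make fictitious minima exponentially dominant, and at what rate (Theorem 1). The squared-exponential kernel is the only one for which no penalty does so.
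- We show that the steepest safe growth near zero is the power $3/2$ of the gradient norm, with an explicit constant (Theorem 2).
- For CGD we find the critical $\lambda$. For large $\lambda$, the loss at a typical minimum of $g$ is close to the loss at a random point (Theorem 3).
- We show that every minimum of $g$ with $\nabla f\neq\mathbf 0$ attracts an open set of starting points for small step-sizes, even with the descent check of [1] (Proposition 1).

Section 2 sets up the model. Section 3 treats general penalties, Section 4 specializes to CGD, and Section 5 examines the descent check.

## 2 Notation and Preliminaries

### 2.1 Gaussian Losses and Gradient Penalties

Let $f$ be the centered Gaussian field on $\mathbb R^n$ with
$$\mathbb E f(\mathbf x)f(\mathbf y)=n\int_{(0,\infty)}e^{-\omega\|\mathbf x-\mathbf y\|^2/(2n)}\,\nu(d\omega),$$
where $\nu$ is a finite nonzero measure. By Schoenberg's theorem these are, up to an additive constant, all the continuous isotropic kernels valid in every dimension. Let $\beta_i$ be the moments of $\nu$. We assume $\beta_4<\infty$, so that $f$ is $C^3$, and we write $H=\nabla^2f$. The kernel will enter the counts only through
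$$\kappa=\beta_1\beta_3/\beta_2^2\ \ge 1 .$$
Equality holds exactly when $\nu$ is a point mass, which is the squared-exponential kernel. By rescaling $\mathbf x$ and $f$, we take $\beta_1=\beta_2=1$.

A *penalty* is a function $\phi\in C^2[0,\infty)$ with $\phi(0)=0$ and $\phi'>0$, such that $1/\phi'$ and $|\phi''|$ grow at most polynomially. Put
$$g=f+n\,\phi\big(\|\nabla f\|^2/n\big),\qquad \lambda(s)=\phi'(s^2),\qquad a(s)=\frac1{2\lambda(s)} .$$
CGD is the case of constant $\lambda$. At a point where $\|\nabla f\|=s\sqrt n$, we have $a(s)\nabla g=(H+a(s))\nabla f$.

A local minimum of $g$ is *genuine* if it is a local minimum of $f$. Every local minimum of $f$ is one, since $g\ge f$ with equality at stationary points. The other minima of $g$ are *fictitious*. We call them *converted* if $\nabla f=\mathbf 0$ and *artificial* otherwise.

Let $N_{\rm gen},N_{\rm con},N_{\rm art}$ be the expected numbers of each type per unit volume. The spectral measure of $f$ has no atoms, so $f$ is ergodic and these are also the almost sure densities over growing cubes. Define
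$$R_n=(N_{\rm con}+N_{\rm art})/N_{\rm gen}.$$
The penalty *floods* the landscape if $\limsup\frac1n\log R_n>0$, and is *safe* otherwise.

### 2.2 Random Fields and Random Matrices

We use three known tools.

**Kac–Rice formula** ([13, Ch. 6], [14]). Let $Z$ be a $C^1$ Gaussian field from an open subset of $\mathbb R^N$ to $\mathbb R^N$, nondegenerate at each point. Almost surely its zeros are nondegenerate. Their expected number is $\int\mathbb E[\,|\det Z'|\mid Z=\mathbf 0]\,p_Z(\mathbf 0)$. To count zeros at which a continuous jointly Gaussian mark lies in a Borel set, one inserts the indicator of that set. This follows from the version with continuous weights, since both sides are Radon measures.

**GOE matrices.** Let $W,W'$ be independent symmetric Gaussian matrices of size $n$ or $n-1$, with entry variances $(1+\delta_{ij})/n$. The spectral distribution and extreme eigenvalues of a self-adjoint polynomial in $W,W'$ converge in probability to those of the same polynomial in free standard semicircular variables $X,X'$ [15]. Let
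$$I(t)=\tfrac12\int_2^{\max(|t|,2)}\sqrt{y^2-4}\,dy .$$
For $t\geq2$, the probability that $W$ has an eigenvalue at most $-t$ is $e^{-nI(t)+o(n)}$ [16]. For real $t$, the semicircle law $\sigma$ satisfies
$$\int\log|y+t|\,d\sigma=\frac{t^2}4-\frac12-I(t).\tag{1}$$
For $\zeta=q+1/q$ with $q$ complex and $0<|q|<1$, it satisfies
$$\int\frac{d\sigma}{y+\zeta}=q,\qquad \int\log|y+\zeta|\,d\sigma=\tfrac12\operatorname{Re}q^2-\log|q|.\tag{2}$$

**Subordination** [17]. Let $\rho$ be a compactly supported probability measure with left edge $e$. For $w<e$ put
$$F(w)=\int\log(y-w)\,d\rho,\qquad G(w)=\int\frac{d\rho}{y-w}.$$
Suppose $G'(w)\to\infty$ as $w\uparrow e$. For $v>0$ let $w_*<e$ solve $vG'(w_*)=1$. Let $\rho_v$ be the free convolution of $\rho$ with the semicircle law of variance $v$.

Then $w-vG(w)$ increases on $(-\infty,w_*]$ up to the left edge of $\rho_v$. For $w\le w_*$ and $u=vG(w)-w$,
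$$\int\frac{d\rho_v}{y+u}=G(w),\qquad\int\log(y+u)\,d\rho_v=F(w)+\frac v2G(w)^2.\tag{3}$$
The second identity follows by integrating the first.

## 3 Counting Fictitious Minima

We first reduce the count to an integral over $\theta=(t,s,\eta)\in\Theta=\mathbb R\times[0,\infty)\times\mathbb R$. Here $t$ is the shift of the Hessian spectrum and $s$ is the scaled gradient norm. The variable $\eta$ describes the third derivative along the gradient. With $a=a(s)$ and $a'=a'(s)$, put
$$v=\kappa s^2,\qquad u=\sqrt{\kappa-1}\,s\eta-s^2,\qquad Q=\frac{t^2+s^2+\eta^2}2+\frac{(t+a)^2}4 .$$
Let $W,W'$ have size $n-1$, and let $(\gamma_0,\boldsymbol\gamma)$ be an independent standard Gaussian vector in $\mathbb R^n$. Define
$$D_\theta=(W+t)(W+t+a)+\sqrt v\,W'+u,$$
$$M_\theta=\begin{pmatrix}3u-saa'+\sqrt{6v/n}\,\gamma_0& s\sqrt{(3\kappa-1)/n}\,\boldsymbol\gamma^T\\ s\sqrt{(3\kappa-1)/n}\,\boldsymbol\gamma& D_\theta\end{pmatrix}.$$

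**Lemma 1.** *We have*
$$N_{\rm art}=(2\pi)^{-n/2}e^{n/2+o(n)}\int_\Theta s^{-1}e^{-nQ}\,\mathbb E[\det M_\theta;\,M_\theta\succ0]\,d\theta .\tag{4}$$

*Proof.* The field $\nabla g$ is not Gaussian, so we treat the gradient as an extra variable. Stationary points of $g$ with $\nabla f\neq\mathbf 0$ correspond to zeros of the Gaussian field
$$Z(\mathbf x,\mathbf p)=\Big(\nabla f(\mathbf x)-\mathbf p,\ \big(H(\mathbf x)+a(\|\mathbf p\|/\sqrt n)\big)\mathbf p\Big),\qquad\mathbf p\ne\mathbf 0 .$$
By isotropy take $\mathbf p=s\sqrt n\,\mathbf e_1$. At a zero, block elimination shows that $|\det Z'|$ is the absolute determinant of
$$H(H+a)+\nabla^3f[\mathbf p]-saa'\,\mathbf e_1\mathbf e_1^T=a\nabla^2g.\tag{5}$$

Differentiating the covariance gives the following representation at a fixed point. The pairs $(f,H)$ and $(\nabla f,\nabla^3f)$ are independent. The gradient is standard Gaussian. The Hessian is an $n\times n$ GOE matrix plus an independent scalar $t\sim N(0,1/n)$. Finally,
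$$n\,\partial_{ijk}f=\sqrt\kappa\,S_{ijk}+\delta_{ij}\xi_k+\delta_{ik}\xi_j+\delta_{jk}\xi_i,\qquad\boldsymbol\xi=-\nabla f+\sqrt{\kappa-1}\,\boldsymbol\xi'.$$
Here $\nabla f,\boldsymbol\xi',S$ are independent and $\boldsymbol\xi'$ is standard Gaussian. The symmetric tensor $S$ has independent centered Gaussian entries up to symmetry, of variance $1$, $2$ or $6$ for three, two or one distinct indices. Put $\eta=\xi_1'/\sqrt n$.

Given $t$, the density of $Z$ at zero is
$$(2\pi)^{-n}\,2^{-1/2}s^{-n}e^{-ns^2/2-n(t+a)^2/4}.$$
Given also $Z=\mathbf 0$ and $\eta$, we have $H=\operatorname{diag}(-a,W+t)$, and (5) has the law of $M_\theta$. Now integrate over $t$, $\eta$ and $\mathbf p$. Polar coordinates give $|\mathbb S^{n-1}|n^{n/2}s^{n-1}ds=(2\pi e)^{n/2}e^{o(n)}s^{n-1}ds$, and (4) follows. ∎

Let $\mu_\theta$ be the law of $(X+t)(X+t+a)+\sqrt v\,X'+u$. Define
$$\Psi(\theta)=2-Q+\int\log y\,d\mu_\theta$$
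if $\operatorname{supp}\mu_\theta\subset[0,\infty)$, and $\Psi(\theta)=-\infty$ otherwise. When the support lies in $(0,\infty)$, also define the limiting Schur complement
$$\Delta(\theta)=3u-saa'-(3\kappa-1)s^2\int y^{-1}d\mu_\theta .$$

**Lemma 2.** *The function $\Psi$ is upper semicontinuous and tends to $-\infty$ as $\|\theta\|\to\infty$. Moreover:*

*(a) The contribution of a closed set $C\subset\Theta$ to (4) is at most $N_{\rm gen}\exp(n\sup_C\Psi+o(n))$.*

*(b) If $s>0$ and $\operatorname{supp}\mu_\theta\subset(0,\infty)$, then*
$$\liminf\frac1n\log\frac{N_{\rm art}}{N_{\rm gen}}\ge\Psi(\theta)-\frac{\min(\Delta(\theta),0)^2}{12v}.$$

*(c) $N_{\rm con}\le N_{\rm gen}\exp(-nI(2+a(0))+o(n))$.*

*Proof.* Let $L_\epsilon(y)=\log\max(y,\epsilon)-\max(-y,0)/\epsilon$. The continuous functions $\Psi_\epsilon=2-Q+\int L_\epsilon\,d\mu_\theta$ decrease to $\Psi$ as $\epsilon\downarrow0$. This gives upper semicontinuity, also jointly in $(\theta,a)$ when $a$ is a free parameter. The decay holds because $Q\ge\|\theta\|^2/2$ and the support of $\mu_\theta$ grows at most polynomially.

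*Upper bound.* If $M_\theta\succ0$, then $D_\theta\succ0$ and $\det M_\theta\le(M_\theta)_{11}\det D_\theta$. Put $Y=1+\|W\|+\|W'\|+|\gamma_0|/\sqrt n$. Both $|(M_\theta)_{11}|/s$ and $\|D_\theta\|$ are at most $Y^2$ times a polynomial in $\|\theta\|$. Also $\mathbb P(Y>y)\le e^{-c_0ny^2}$ for large $y$. Hence the regions $\|\theta\|>K$ and $Y>K$ contribute at most $e^{-nc_K}$ to the integral in (4), where $c_K\to\infty$ as $K\to\infty$.

On the remaining region, use $\det D_\theta\le\exp\operatorname{tr}L_\epsilon(D_\theta)$. By the Hoffman–Wielandt inequality, $n^{-1}\operatorname{tr}L_\epsilon(D_\theta)$ is $O(1/n)$-Lipschitz there in the underlying standard Gaussian variables. It is also uniformly Lipschitz in $\theta$, and it converges in probability to $\int L_\epsilon\,d\mu_\theta$. Gaussian concentration, applied to a Lipschitz extension, shows that any fixed deviation on this region has probability $e^{-\Omega(n^2)}$, uniformly in $\theta$.

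So the truncated integral over $C$ has exponential rate at most the maximum of $\Psi_\epsilon-2$ on $C\cap\{\|\theta\|\le K\}$. By compactness these maxima decrease to that of $\Psi-2$. Then let $K\to\infty$.

*Lower bound.* Under the hypothesis of (b), the least eigenvalue of $D_\theta$ converges to a positive number. Hence, in probability,
$$n^{-1}\log\det D_\theta\to\int\log y\,d\mu_\theta,\qquad n^{-1}\boldsymbol\gamma^TD_\theta^{-1}\boldsymbol\gamma\to\int y^{-1}d\mu_\theta .$$
The Schur complement of $D_\theta$ is therefore $\Delta+o(1)+\sqrt{6v/n}\,\gamma_0$, with the error independent of $\gamma_0$. The probability that $\Delta+\sqrt{6v/n}\,\gamma_0>\epsilon$ has exponential rate $-\min(\Delta-\epsilon,0)^2/(12v)$.

Thus the integrand in (4) has rate at least $\Psi-2-\min(\Delta,0)^2/(12v)$. This bound holds on an open set of $\theta$ and is continuous there. Fatou's lemma transfers it to the integral.

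*Stationary points of $f$.* We have $N_{\rm gen}=(2\pi)^{-n/2}\mathbb E[\det H;H\succ0]$ with $H=W+t$. By the same two arguments and (1), the expectation has rate
$$\max_{t\ge2}\Big(-\frac12-\frac{t^2}4-I(t)\Big)=-\frac32,$$
as is known [5]. With Lemma 1, this proves (a) and (b).

At a converted minimum, $\nabla^2g=H(H+a)/a$ with $a=a(0)$. So $H$ has no eigenvalue in $(-a,0)$ and has one that is at most $-a$. Repeat the upper bound with the test function
$$\log\max(|y|,\epsilon)-\operatorname{dist}\big(y,\mathbb R\setminus(-a,0)\big)/\epsilon,$$
keeping the probability of the low eigenvalue as a factor. Only $t\le-2-a$ and $t\ge2$ remain. In the first range the rate is at most $-3/2-I(2+a)$. In the second, the low eigenvalue has probability at most $e^{-nI(2+a)+o(n)}$. This proves (c). ∎

### 3.1 An Elementary Formula for the Exponent

We now remove the free convolution from $\Psi$. For $a>0$, $b\in\mathbb R$ and $z>1$, put
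$$d=z^2-1,\qquad r=\frac{z+1}2,\qquad\ell=\log\frac{z+1}{z-1},\qquad w=\frac{b^2}{z^2}-\frac4d-\frac{a^2}4,$$
$$E=1+\ell-\frac{b^2}4\Big(1+\frac2z\Big)+\frac{ab}4-\frac{a^2}{16}(1+2z).$$
For $s>0$, call $(b,z)$ *feasible* if
$$\kappa s^2\le2\,\partial_zw=\frac{16z}{d^2}-\frac{4b^2}{z^3}.\tag{6}$$
The function $z^3(2\partial_zw-\kappa s^2)$ decreases from $+\infty$ to $-\infty$, with negative derivative. So the feasible $z$ form an interval $(1,z_*]$, where $z_*$ is smooth in $(b,s)$ and does not depend on $a$. For $\kappa>1$ define
$$V=E-\frac{s^2r^2}2-\frac{(s^2r-w)^2}{2(\kappa-1)s^2},\qquad\Sigma(s,a)=\max_{(b,z)\text{ feasible}}V.\tag{7}$$

**Lemma 3.** *(a) If $s=0$ or $\kappa=1$, then $\Psi\le-I(2+a)$.*

*(b) Let $s>0$ and $\kappa>1$. The pairs $(t,\eta)$ with $\operatorname{supp}\mu_\theta\subset[0,\infty)$ correspond bijectively to feasible pairs $(b,z)$, with $b=t+a/2$ and $\Psi=V$. If $V\ge0$, then $w<0$. If (6) is strict, then $\operatorname{supp}\mu_\theta\subset(0,\infty)$ and*
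$$\Delta=s^2(z-1)/2-3w-saa'.\tag{8}$$

Together with Lemma 2, this shows that the maximum in (7) is attained and that $\Sigma$ is upper semicontinuous.

*Proof.* If $s=0$, the support condition means $t\ge2$ or $t\le-2-a$. Then (1) gives
$$\Psi=1-\frac{t^2}4-I(t)-I(t+a)-\frac{\eta^2}2\le-I(2+a).\tag{9}$$

Let $s>0$. Let $\rho$ be the law of $(X+b)^2-a^2/4$, with $b=t+a/2$. Since $\int(y-y_0)^{-2}d\sigma=\infty$ for every $y_0\in[-2,2]$, the derivative $G'$ blows up at the left edge of $\rho$. By subordination, the support condition holds exactly when $u=vG(w)-w$ for some $w\le w_*$, which is then unique. The support is strictly positive if $w<w_*$.

To compute $F$ and $G$, factor
$$(y+b)^2-a^2/4-w=(y+\zeta_1)(y+\zeta_2),\qquad\zeta_i=q_i+1/q_i,\quad|q_i|<1 .$$
Partial fractions and (2) give $G=q_1q_2/(1-q_1q_2)$. Set $z=1+2G$. Since $\zeta_1+\zeta_2=2b$,
$$q_1q_2=\frac{z-1}{z+1},\qquad q_1+q_2=b\Big(1-\frac1z\Big).$$
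Substituting into $w=b^2-a^2/4-\zeta_1\zeta_2$ gives the expression for $w$ stated above. The condition $w\le w_*$ becomes (6). By (2),
$$F+wG=\ell-1+\frac{b^2}2\Big(1-\frac1z\Big)-\frac{a^2}8(z-1).$$

By (3), $\int\log y\,d\mu_\theta=\chi(w)$, where
$$\chi(y)=F(y)+(y+u)G(y)-vG(y)^2/2 .$$
For every real number $G$, completing the square gives
$$uG-\frac v2G^2-\frac{s^2+\eta^2}2=-\frac{s^2(1+G)^2}2-\frac{(\eta-\sqrt{\kappa-1}\,sG)^2}2.\tag{10}$$
So $\Psi$ equals $E$ plus the right side of (10) at $G=G(w)$. If $\kappa>1$, the equation $u=vG-w$ determines $\eta$, and
$$\eta-\sqrt{\kappa-1}\,sG=\frac{s^2r-w}{\sqrt{\kappa-1}\,s}.$$
This proves the bijection and $\Psi=V$. Equation (8) follows from (3).

Finally, suppose $w\ge0$. Then $\rho$ has positive support, and $\chi'(y)=(y+u-vG(y))G'(y)\le0$ on $[0,w]$. Hence $\chi(w)\le\chi(0)$. Applying (10) with $G(0)$ shows that $\Psi$ is at most the value in (9) with the same $t,a$ and $\eta=0$. So $w\ge0$ implies $\Psi\le-I(2+a)$. When $\kappa=1$, we always have $w=s^2(1+G)>0$. ∎

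### 3.2 The Dominant Minima

Two questions remain. We need to know whether a stronger penalty always increases the count. We also need to know whether the term $-saa'$ in (8), which can be arbitrarily negative, destabilizes the points that dominate the upper bound. One derivative estimate settles both.

Let $\kappa>1$, $\delta=\sqrt\kappa-1$ and $k_0=z^2+2z-1$. Expanding, and using $\ell<2z/d$, gives
$$E+\frac{k_0}4w=\ell-\frac{2z}d-\Big(\frac b{2z}-\frac{az}4\Big)^2-\frac{a^2z}4<-\frac{a^2z}4.\tag{11}$$
If $w<0$, the arithmetic–geometric mean inequality gives
$$V\le E+\frac{rw}\delta,\qquad\text{with equality iff }s^2=\frac{|w|}{\sqrt\kappa\,r}.\tag{12}$$
Comparing these, every feasible pair with $V\ge0$ satisfies
$$4r/\delta<k_0.\tag{13}$$

**Lemma 4.** *Suppose $\Sigma(s,a)\ge0$, and let $(b,z)$ be a maximizer. Put*
$$c=(\kappa-1)s^2,\qquad m=\frac{s^2r-w}{c},\qquad k=4m,\qquad j=z^2+2z-k .$$
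*Then $m>0$, equality holds in (6), $\partial_zV=0$ and $j\ge3$. Moreover,*
$$\partial_aV<-am/3,\qquad s\,\partial_sV<m|w|,\qquad a^2<\tfrac94cz^3.\tag{14}$$

*Proof.* By Lemma 3, $w<0$, so $m>0$. Since $\partial_zE=w/2$, we find
$$\partial_zV=m(\partial_zw-v/2),\qquad\partial_bV=\frac a4-\frac{bj}{2z^2}.\tag{15}$$
The first formula forces equality in (6), and then $\partial_zV=0$. Varying $b$ along $z=z_*$ gives $a=2bj/z^2$. Also $b\ge0$, because $V(b,z)-V(-b,z)=ab/2$. Hence $b,j>0$.

We can therefore write, for some $\tau\in(0,1)$,
$$b^2=\frac{4z^4(1-\tau)}{d^2},\qquad a=\frac{4j\sqrt{1-\tau}}d,\qquad v=\frac{16z\tau}{d^2}.\tag{16}$$
Since $vm+w=s^2(r+m)$,
$$V=E+\frac{mw}2-\frac r2(vm+w).\tag{17}$$
Freeze $z$ and $j$, and hence $m$. Under (16), the quantity $w$ and the right side of (17) are affine functions on $0\le\tau\le1$. Call them $\hat w$ and $\hat V$. Note that $\hat w(0)=4(1-j^2)/d^2$.

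Suppose $j<3$. Then $k>(z+3)(z-1)>d$ and $zk-d>(z-1)k_0$. Therefore
$$\hat V(1)=1+\ell-\frac k{2d}-\frac{(z+1)(zk-d)}{d^2}<1+\ell-\frac12-\frac{k_0}d<-\frac12.$$

*Case $j\le1$.* Here $\hat w$ vanishes at some $\tau_0\in[0,\tau)$. By (11) and (17), $\hat V(\tau_0)<0$. Since $\hat V$ is affine, $V<0$, a contradiction.

*Case $1<j<3$.* We show that a pair with $b=0$ does better. We must have $\hat V(0)>0$, while the identity in (11) gives
$$d^2\hat V(0)<P(z):=\frac{z^2}2(j-1)(3-j)-2z(j^2+1)+\frac j2(j^2-1).$$
The function $P$ is convex and $P(1)<0$. Also
$$P(16)=-160(j-1.6)^2-6.4+j(j^2-1)/2<0,$$
as one sees by separating $j\le2$ from $j>2$. Hence $z>16$.

Now $P(z)\le z^2/2-4z+12$ gives $\hat V(0)<1/(2z^2)$. Thus $0\le V<1/(2z^2)-\tau/2$, and
$$V<\frac1{512},\qquad\tau<\frac1{z^2},\qquad s^2<v<\frac{16}{zd^2}.$$
In particular $a=4\gamma/d$ with $0.99<\gamma<3$. By (13), $\kappa-1>2\delta>4/(z+1)$.

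By (17), $E+kw/8>0$, so (11) gives $(k_0-k/2)|w|>a^2z$. Since $k_0<1.13\,d$,
$$c>\frac{4|w|}k>\frac{4a^2z}{k(k_0-k/2)}\ge\frac{8a^2z}{k_0^2}>\frac{100a^2}{d^2}.$$

When $b=0$, we have $w<0$ for every $z>1$. So (15) shows that $V(0,\cdot)$ attains its maximum over $(1,\infty)$ at a feasible point. Hence $\Sigma(s,a)\ge V(0,\tilde z)$ for any $\tilde z>1$. Take $\tilde z=1+d/2$, and mark the associated quantities with tildes. The bounds above give
$$s^2\tilde r^2<\frac{1.04}z,\qquad\frac{s^2\tilde r}{\sqrt c}<0.53,\qquad\frac{|\tilde w|}{\sqrt c}<\frac{16+4\gamma^2}{40\gamma}<0.51,\qquad\frac{a^2(1+2\tilde z)}{16}<0.04 .$$
Therefore $V(0,\tilde z)>1-0.04-0.04-1.04^2/2>1/3$. This contradicts $V<1/512$, and proves $j\ge3$.

It remains to prove (14). We have $z^2/j<(j+k)/j\le1+k/3$, so
$$\partial_aV=-\frac a8\Big(1+2z+k-\frac{z^2}j\Big)<-\frac{ak}{12}=-\frac{am}3 .$$
Next, $s\,\partial_sV=-s^2r^2-m(s^2r+w)<m|w|$. Finally, $E\ge V\ge0$ and (11) give $|w|>a^2z/k_0>a^2/(3z)$, while $|w|<cm<3cz^2/4$. ∎

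### 3.3 The Steepest Safe Penalty

For $\kappa>1$ and $s>0$, define the *critical profile*
$$\lambda_*(s)=\inf\big\{\lambda>0:\ \Sigma\big(s,1/(2\lambda)\big)\ge0\big\},\qquad\inf\emptyset=\infty .$$
It depends only on $\kappa$. It is positive, because (6) bounds $z$ for fixed $s$ and (14) then bounds $a$.

**Theorem 1.** *Let $\phi$ be any penalty.*

1. *If $\kappa=1$, then $\limsup\frac1n\log R_n<0$.*
2. *If $\kappa>1$, then $\phi$ floods the landscape if and only if $\lambda(s)>\lambda_*(s)$ for some $s>0$. In that case*
$$\lim_{n\to\infty}\frac1n\log R_n=\max_{s>0}\Sigma(s,a(s))>0 .$$
3. *If $\kappa>1$ and $\lambda(s)<\lambda_*(s)$ for all $s>0$, then $\limsup\frac1n\log R_n<0$.*

*Proof.* By Lemma 2, converted minima are always exponentially rare, $\Psi$ attains its maximum, and this maximum bounds the rate of $N_{\rm art}/N_{\rm gen}$. Part 1 now follows from Lemma 3(a).

Let $\kappa>1$. Suppose $\Sigma(s,a)\ge0$ and $0<a_1<a$. The maximum of $\Sigma(s,\cdot)$ on $[a_1,a]$ is attained and nonnegative. By the first inequality in (14), it can be attained only at $a_1$. Hence $\Sigma(s,a_1)>\Sigma(s,a)$.

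It follows that $\Sigma(s,1/(2\lambda))$ is negative for $\lambda<\lambda_*(s)$ and positive for $\lambda>\lambda_*(s)$. It is nonpositive at a finite $\lambda_*(s)$, since it is a supremum of continuous functions of $\lambda$. Together with Lemma 3, this proves part 3 and the "only if" statement in part 2.

Now let $\lambda(s)>\lambda_*(s)$ somewhere. Then $\Gamma=\max\Psi=\max_s\Sigma(s,a(s))$ is positive. Let it be attained at $(s,b,z)$. Vary $s$ with $b$ fixed and $z=z_*$. Since $\partial_zV=0$, we obtain $\partial_sV+a'\partial_aV=0$. By (14),
$$saa'=\frac{a\cdot s\,\partial_sV}{-\partial_aV}<3|w| .$$
So the right side of (8) is positive, whatever the shape of the penalty.

Decrease $z$ slightly. Then (6) is strict, $\Delta>0$, and $\Psi$ is arbitrarily close to $\Gamma$. Lemma 2(b) gives the matching lower bound. ∎

The next result describes both ends of the profile. In particular, it shows that flooding penalties exist for every $\kappa>1$.

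**Theorem 2.** *Let $\kappa>1$. Then $\lambda_*(s)=\infty$ for all sufficiently large $s$, and*
$$\lambda_*(s)\sim\big(512(\kappa-1)\big)^{-1/4}s^{-1/2}\qquad(s\downarrow0).$$
*Consequently,*
$$\sup_{\phi\ \rm safe}\phi(s^2)=\int_0^s2y\,\lambda_*(y)\,dy\ \sim\ \tfrac43\big(512(\kappa-1)\big)^{-1/4}s^{3/2}\qquad(s\downarrow0).$$

*Proof.* The quadratic form in $(a,b)$ that appears in $E$ is nonpositive, so $E\le1+\ell$. If $\Sigma(s,a)\ge0$, Lemma 4 gives
$$(z+3)(z-1)\ge k>\frac4{\kappa-1}$$
at a maximizer. So $\ell$ is bounded in terms of $\kappa$, and $0\le V\le1+\ell-s^2/2$ bounds $s$. This proves the first claim.

Fix $\gamma>0$, put $a=\gamma\sqrt s$, and let $s\downarrow0$. As in the proof of Lemma 4,
$$\Sigma(s,a)\ge V(0,s^{-2/3})\longrightarrow1-\frac{\gamma^4}{32(\kappa-1)} .$$
Conversely, suppose $\Sigma(s,a)\ge0$ along a sequence. By (14), a maximizer has $1/z=O(s^{1/3})$, so $\ell\to0$. Equality in (6) gives
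$$|w|=\frac{a^2}4+\frac{vz}4-\frac4{d^2}\ge\frac{\gamma^2s}4-O(s^{4/3}).$$
Hence
$$0\le V\le1+\ell-\frac{w^2}{2c}\le1-\frac{\gamma^4}{32(\kappa-1)}+o(1).$$
The critical value is thus $\gamma^4=32(\kappa-1)$, which gives the asymptotics of $\lambda_*$.

Finally, $\phi(s^2)=\int_0^s2y\lambda(y)\,dy$, and $\phi$ is safe exactly when $\lambda\le\lambda_*$. The profile is positive and tends to infinity at both ends. It is lower semicontinuous because $\Sigma$ is upper semicontinuous. So it is an increasing limit of positive smooth functions that are constant near $0$ and near infinity. Each of these defines a safe penalty, and monotone convergence gives the supremum. ∎

## 4 The Threshold for CGD

For constant $\lambda$, the maximization reduces to one variable. In this section, for $\kappa>1$, put $k=2(z+1)/\delta$ and $j=z^2+2z-k$, and define
$$A(z)=1+\log\frac{z+1}{z-1}-\frac2{\delta(z-1)},\qquad B(z)=\frac1{16}\Big(1+2z+k-\frac{z^2}j\Big).$$
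The function $A$ is concave in $2/(z-1)$. So $\{A>0\}$ is an interval $(z_0,\infty)$ with $z_0>1$, and $A$ is bounded on it. We also have
$$A<\frac{j-1}d,\qquad16B=4z+\frac{(j-1)(k-2z)}j.\tag{18}$$
Thus $A>0$ implies $j>1$, and $j>1$ implies $B>z/8$.

**Theorem 3.** *Let $g=f+\lambda\|\nabla f\|^2$. If $\kappa=1$, then for every $\lambda>0$,*
$$\lim\frac1n\log R_n=-\frac12\int_0^{1/(2\lambda)}\sqrt{y(y+4)}\,dy .$$
*If $\kappa>1$, define*
$$\lambda_c=\frac12\inf_{z>z_0}\sqrt{B(z)/A(z)}\in(0,\infty).$$
*For $\lambda<\lambda_c$, the ratio $R_n$ decays exponentially. For $\lambda>\lambda_c$,*
$$\lim\frac1n\log R_n=\Gamma(\lambda):=\max_{z>z_0}\Big(A(z)-\frac{B(z)}{4\lambda^2}\Big)>0 .$$
*In the latter case, for every $\epsilon>0$, all but an exponentially small fraction of the minima of $g$ satisfy*
$$\frac{|f|}n\le\frac1{4\lambda\min(1,\Gamma(\lambda))}+\epsilon.\tag{19}$$

*Proof.* Let $\kappa=1$. Lemmas 2 and 3 give the upper bound $-I(2+a)$, which equals the stated value. For the lower bound, apply Lemma 2(b) at $(t,s,0)$ with $t>2$ and $s$ small. Here $\Delta=O(s^2)$, so the correction term vanishes as $s\downarrow0$. Then let $t\downarrow2$ and use (9).

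Let $\kappa>1$. For $j>0$, completing the square gives
$$E+\frac{rw}\delta=A-a^2B-\frac j{4z^2}\Big(b-\frac{az^2}{2j}\Big)^2.\tag{20}$$
If a feasible pair has $V\ge0$, then $j>1$ by (13). So (12) and (20) give $V\le A-a^2B$, and in particular $z>z_0$. For $\lambda<\lambda_c$ this is impossible, and Theorem 1 gives exponential decay. For $\lambda>\lambda_c$ it shows $\max_s\Sigma(s,a)\le\Gamma$.

For the reverse inequality, take a maximizer $z$ of $A-a^2B$. It exists because $A$ is bounded, $A(z_0)=0$ and $B>z/8$. Set $b=az^2/(2j)$. Then $E+kw/4=\Gamma>0$ and $k<k_0$, so (11) forces $w<0$.

Differentiating (20) in $z$ with $b$ fixed gives $\sqrt\kappa\,w+2r\,\partial_zw=0$. Therefore $s^2=|w|/(\sqrt\kappa\,r)$ gives equality in both (6) and (12). So $\Sigma(s,a)=\Gamma$, and Theorem 1 gives the limit.

At any maximizer of $\Psi$, these inequalities are tight. Hence $A\ge\Gamma$ and $t=\frac a2(z^2/j-1)$. By (18), $j>1+d\,\Gamma\ge z^2\min(1,\Gamma)$, so
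$$|t|\le t_0:=\frac a{2\min(1,\Gamma)} .$$
By Lemma 2(a), the region $|t|\ge t_0+\epsilon/2$ contributes an exponentially small fraction of the count. In the representation used for Lemma 1, $f/n$ equals $-t$ plus an independent $N(0,(\beta_0-1)/n)$ variable. That variable exceeds $\epsilon/2$ in absolute value with exponentially small probability. This proves (19). ∎

*Remark.* Genuine minima concentrate at $t=2$, where $f/n=-2$. A random point has $f/n$ close to $0$. Since $\Gamma$ increases with $\lambda$, the bound (19) says that for large $\lambda$ a typical minimum of $g$ has hardly any advantage over a random point.

## 5 Revisiting the Descent Check

Algorithm 1 of [1] takes the step $-\alpha\nabla g$ if $\nabla f^T\nabla g>0$, and the step $-\alpha\nabla f$ otherwise. An iterate that lands exactly on an artificial stationary point therefore leaves it. The iterates can nevertheless converge to such a point while passing the check at every step.

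**Proposition 1.** *Almost surely, the following holds at every artificial minimum $\mathbf x^*$. For each $0<\alpha<1/\|\nabla^2g(\mathbf x^*)\|$, there is a nonempty open set of starting points from which every step passes the check and the iterates converge to $\mathbf x^*$.*

*Proof.* For $s>0$, the matrix $M_\theta$ has a density on the symmetric matrices. So the Kac–Rice formula shows that, almost surely, at every artificial minimum the least eigenvalue $\mu_1>0$ of $\nabla^2g$ is simple, and its unit eigenvector $\mathbf v$ is not orthogonal to $\nabla f$. Choose the sign so that $\nabla f(\mathbf x^*)^T\mathbf v>0$. Let $\mu_2>\mu_1$ be the next eigenvalue; if $n=1$, omit $\mathbf y$ below.

Consider the open set
$$U=\{\mathbf x^*+\xi\mathbf v+\mathbf y:\ \mathbf y\perp\mathbf v,\ \|\mathbf y\|<\epsilon\xi,\ 0<\xi<\xi_0\}.$$
On $U$,
$$\nabla f^T\nabla g=\xi\big(\mu_1\nabla f(\mathbf x^*)^T\mathbf v+O(\epsilon)+o(1)\big),$$
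which is positive for small $\epsilon$ and $\xi_0$. The step $-\alpha\nabla g$ is therefore taken, and it gives
$$\xi^+=(1-\alpha\mu_1)\xi+o(\xi),\qquad\|\mathbf y^+\|\le(1-\alpha\mu_2)\epsilon\xi+o(\xi).$$
After decreasing $\xi_0$, the set $U$ is invariant and $\xi$ decreases geometrically. ∎

## 6 Conclusions and Future Work

On isotropic Gaussian losses, a single profile decides whether a radial gradient penalty floods the landscape with fictitious minima. The criterion involves only the slope of the penalty, and only on a bounded range of gradient norms. The squared-exponential kernel is the one exception, and it tolerates every penalty. Tests on that kernel alone would therefore miss the effect.

Our results count minima and do not measure their basins. It remains open how often CGD from a random start ends at a fictitious minimum, and whether that probability changes near $\lambda_c$. Non-radial penalties and the finite-difference variant of CGD, whose update need not be a gradient field, are also not covered.
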